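# On the optimal trade-off between order and radius of convergence for parameterized multi-step Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all Newton-like methods with constant real parameters that factorize one derivative and solve $m$ linear systems per iteration. For operators whose derivative, normalized at the solution, has Lipschitz constant $L$, we find the largest radius of convergence compatible with a given order, in the limit $m\to\infty$. Suppose that the required order is $(\alpha+o(1))m$ and that its gap to the maximal order $m+1$ tends to infinity. Over Hilbert spaces the optimal radius tends to $\rho(\alpha)/L$, where
$$\rho^{1+\alpha}(2\alpha)^{2\alpha}(1-\alpha)^{1-\alpha}=(1+\alpha)^{1+\alpha}(1-\rho)^{2\alpha}.$$
Over Banach spaces the limit is the same for $\alpha\ge 1/3$, and it is $(2\sqrt2-2)/L$ for $\alpha\le 1/3$. We also find the optimal asymptotic error reduction per step inside these balls. The limits are attained with one function evaluation per step, using parameters obtained from zeros of Jacobi polynomials. In particular, for large $m$, a frozen-derivative method of order at least $2m/3$ can have a larger convergence ball than Newton's method.

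*Keywords:* Multi-step Newton's method; Frozen derivative; Radius of convergence; Order of convergence; Computational efficiency

## 1. Introduction and review

When a differential or integral equation is discretized and solved by Newton's method, much of the work goes into forming and factorizing Jacobians. It is therefore natural to use each factorization several times. For the equation $F(x)=0$, taking $m$ Newton steps with the same derivative gives order $m+1$ [1,2]. The drawback is that a better initial guess may be needed.

Ahmad, Tohidi and Carrasco [3] introduced a parameter $\theta\ne0$ to address this drawback. One iteration $x\mapsto y_m$ of their method is
$$
\begin{aligned}
\text{Base part}&\to\begin{cases}F'(x)\phi_1=F(x),\quad F'(x)\phi_2=F(x-\phi_1/\theta),\\ y_2=x-(1+\theta-\theta^2)\phi_1-\theta^2\phi_2,\end{cases}\\
\text{Multi-step part}&\to\ F'(x)\phi_j=F(y_{j-1}),\quad y_j=y_{j-1}-\phi_j,\quad 3\le j\le m.
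\end{aligned}\tag{1}
$$
For smooth $F$ the order is $m+1$ for every $\theta$. On a discretized Zakharov system, $\theta=2$ converges while the classical choice $\theta=1$ diverges. Amat, Argyros, Busquier, Hernández-Verón and Yañez [4] gave local and semilocal convergence conditions for (1) in Banach spaces and optimized its efficiency over $m$. Their local conditions imply $|\theta(1-\theta)|<2^{1-m}$, so they leave open how much can be gained from the parameter.

We ask the underlying question for any number of parameters: *for a given cost and order, how large can the convergence ball be, and how fast can the error decrease inside it?*

**The equations.** Let $X,Y$ be real Banach spaces, let $\Omega\subset X$ be open and convex, and let $F:\Omega\to Y$ be continuously Fréchet differentiable. We assume:

$(a_1)$ $F(x^*)=0$, and $F'(x^*)$ has a bounded inverse.

$(a_2)$ For some $L>0$, the open ball $B(x^*,1/L)$ lies in $\Omega$, and
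$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|,\qquad x,y\in\Omega.$$

Denote this class by $\mathcal B$, and the subclass in which $X$ is a Hilbert space by $\mathcal H$. The letter $\mathcal C$ stands for either class.

**The methods.** A *frozen scheme with $m$ steps* is an iteration $x_{n+1}=\Phi(x_n)$ of the form
$$F'(x)\phi_j=f_j\quad(1\le j\le m),\qquad \Phi(x)=x-\sum_{j=1}^m b_j\phi_j.\tag{2}$$
Each $f_j$ is a finite linear combination of vectors $F(y)$ and $F'(y)\phi_l$, $l<j$, where each point $y$ is $x$ plus a linear combination of $\phi_1,\dots,\phi_{j-1}$. All coefficients are real constants, independent of $F$ and $x$. The scheme is *simple* if each $f_j$ is a single value $F(y)$. A simple scheme uses the same numbers of evaluations, factorizations and solves as (1).

A scheme has *order at least $k+1$* if $\|\Phi(x)-x^*\|=O(\|x-x^*\|^{k+1})$ at every simple root of every smooth finite-dimensional system. Its *radius* on $\mathcal C$ is the supremum of those $r$ for which the iteration is well defined and converges to $x^*$ whenever $F\in\mathcal C$ and $L\|x_0-x^*\|\le r$. A radius is at most $1$, since $\Omega=B(x^*,1/L)$ is allowed.

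Among schemes with $m$ steps and order at least $k+1$, let $\rho_{\mathcal C}(m,k)$ be the supremum of the radii, and let
$$E_{\mathcal C}(m,k,r)=\inf_\Phi\ \sup\left\{\frac{\|\Phi(x)-x^*\|}{\|x-x^*\|}:\ F\in\mathcal C,\ 0<L\|x-x^*\|\le r\right\}.$$
The quotient is taken to be infinite if $\Phi(x)$ is undefined.

**The result.** For $0\le\alpha\le1$ and $0<r<1$, with $0^0=1$, put
$$
q(\alpha,r)=\begin{cases}r,&\alpha\le\dfrac{1-r}{1+r},\\[3mm]
\left(\dfrac{2\alpha}{1-r}\right)^{\alpha}\left(\dfrac{r}{1+\alpha}\right)^{\frac{1+\alpha}2}(1-\alpha)^{\frac{1-\alpha}2},&\alpha\ge\dfrac{1-r}{1+r}.\end{cases}\tag{3}
$$
For $\alpha>0$ let $\rho(\alpha)$ be the unique solution of $q(\alpha,r)=1$, and set $\rho(0)=1$. Finally, let
$$\bar\rho_{\mathcal H}=1,\qquad \bar\rho_{\mathcal B}=2\sqrt2-2=\rho(1/3).$$

**Theorem 1.** *Let $1\le k_m\le m$, $k_m/m\to\alpha$ and $m-k_m\to\infty$. Then*
$$\lim_{m\to\infty}\rho_{\mathcal C}(m,k_m)=\min\{\rho(\alpha),\bar\rho_{\mathcal C}\}.\tag{4}$$
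*For every $r>0$ smaller than this limit,*
$$\lim_{m\to\infty}E_{\mathcal C}(m,k_m,r)^{1/m}=q(\alpha,r).\tag{5}$$
*Both limits are unchanged if only simple schemes are admitted.*

**Table 1.** The limiting optimal radius, in units of $1/L$ (rounded).

| $\alpha$ | $0$ | $1/10$ | $1/3$ | $1/2$ | $2/3$ | $9/10$ | $1$ |
|---|---|---|---|---|---|---|---|
| Hilbert spaces | 1 | 0.946 | 0.828 | 0.75 | 0.674 | 0.562 | 0.5 |
| Banach spaces | 0.828 | 0.828 | 0.828 | 0.75 | 0.674 | 0.562 | 0.5 |

For comparison, the radius of Newton's method is $2/3$, by results of Rheinboldt [5] and of Traub and Woźniakowski [6]. Thus parameters can give a larger ball than Newton's while keeping two thirds of the maximal order. For large $m$ they cannot do so while keeping all of it: Theorem 3 below bounds the radius of (1) by $\frac12m^{1/m}+\frac1m$ for every real $\theta\neq 0$.

Sufficient radii are known for many individual high-order methods; see [4,7]. Traub and Woźniakowski [8] studied how the radius depends on the order for interpolatory iterations, which use higher derivatives. Recent work on the reuse of Hessians [9–11] concerns global complexity in optimization. We know of no earlier determination of the optimal radius over all schemes (2) of a prescribed order.

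Several ingredients are classical. We combine iterates as in semi-iterative methods for linear systems [12]. Our extremal problem is related to those for polynomials with a prescribed zero, studied by Lachance, Saff and Varga [13]. We also use continuation along the Newton path [14].

**Remark 1.** The scope of Theorem 1 is as follows.

1. It concerns the worst case over a class, so it does not exclude gains from $\theta$ on a particular equation.
2. The constructions are asymptotic. They begin with a number of steps that is independent of $m$, but which is large and which we do not optimize. The obstructions in Section 3 hold for every $m$.
3. If $m-k_m$ stays bounded, we obtain only $\limsup\rho_{\mathcal C}(m,k_m)\le1/2$.

Section 2 constructs the methods, Section 3 proves that they are optimal, and Section 4 computes the price of a prescribed radius in terms of efficiency.

## 2. Local convergence analysis

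We begin with the scalar functions and polynomials from which the parameters are obtained. The function (3) can be written as
$$q(\alpha,r)=\sup_{0<\tau\le1}\ r\tau\left(\frac{1-r\tau^2}{\tau(1-r)}\right)^{\alpha}.\tag{6}$$
Indeed, the derivative in $\tau$ has the sign of $(1-\alpha)-(1+\alpha)r\tau^2$, which gives (3).

By (3), $q$ is continuous, and $q(\alpha,r)\to\infty$ as $r\to1$ when $\alpha>0$. By (6),
$$q(\alpha,r)/r\ \text{ is nondecreasing in } r.\tag{7}$$
The fraction in (6) exceeds $1$ for $\tau<1$, so $q$ is strictly increasing in $\alpha$ wherever $q>r$. Consequently $\rho(\alpha)$ is well defined and continuous, and it decreases strictly from $\rho(0)=1$ to $\rho(1)=1/2$. Also $q(1/3,r)^3=r^2/(4(1-r))$ for $r\ge1/2$, which gives $\rho(1/3)=2\sqrt2-2$.

Let $\mathcal P(d,k)$ be the set of real polynomials $R(a)$ of degree at most $d$ that are divisible by $(1-a)^k$ and satisfy $R(0)=1$. For $0<r<1$ define
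$$\|R\|_r=\max_{w\in\mathbb C,\ |w|=r}\left|R\left(\frac1{1+w}\right)\right|.$$

**Lemma 1.** *For $0<\alpha\le1$ and $0<r<1$ there are $R_d\in\mathcal P(d,\lfloor\alpha d\rfloor)$ with*
$$\limsup_{d\to\infty}\|R_d\|_r^{1/d}\le q(\alpha,r).$$

**Proof.** Consider the Jacobi polynomial $J(u)=P_\nu^{(k,0)}(1-2u)$. It is orthogonal on $[0,1]$ for the weight $u^k$, has zeros $u_1,\dots,u_\nu\in(0,1)$, and satisfies $J(0)=\binom{k+\nu}{\nu}$ and $|J(1)|=1$. For a nondecreasing weight, the modulus of an orthogonal polynomial times the square root of the weight is largest at the right endpoint [15, Theorem 7.2]. Hence
$$u^{k/2}|J(u)|\le1,\qquad 0\le u\le1.$$
Define
$$\theta_i=\frac{(1-r)^2}{u_i},\qquad Z_{k,\nu}(a)=(1-a)^k\prod_{i=1}^{\nu}\bigl[1-(1-r^2)a-\theta_i\,a(1-a)\bigr].\tag{8}$$
Let $a=1/(1+w)$ with $|w|=r$, and put $u=(1-r)^2|a|^2\in(0,1]$. Since $r^2=w\bar w$,
$$1-a=wa,\qquad 1-(1-r^2)a=wa(1+\bar w).\tag{9}$$
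The $i$th factor in (8) is therefore $wa^2(|1+w|^2-\theta_i)$, which has modulus $r|1-u/u_i|$. It follows that
$$|Z_{k,\nu}(a)|=\frac{r^{k+\nu}}{(1-r)^k}\,\frac{u^{k/2}|J(u)|}{J(0)}\le\frac{r^{k+\nu}}{(1-r)^k}\binom{k+\nu}{\nu}^{-1}.\tag{10}$$

Now set
$$\beta=\max\Bigl\{\alpha,\frac{1-r}{1+r}\Bigr\},\qquad k=\lfloor\alpha d\rfloor,\qquad \nu=\Bigl\lfloor\frac{k(1-\beta)}{2\beta}\Bigr\rfloor.$$
Then $k+2\nu\le d$, $(k+2\nu)/d\to\alpha/\beta$ and $k/(k+2\nu)\to\beta$. By Stirling's formula, the $(k+2\nu)$th root of the last member of (10) tends to $q(\beta,r)$. Take
$$R_d(a)=Z_{k,\nu}(a)\,\bigl(1-(1-r^2)a\bigr)^{d-k-2\nu}.$$
Each additional factor has modulus $r$ by (9). Thus
$$\limsup\|R_d\|_r^{1/d}\le q(\beta,r)^{\alpha/\beta}r^{1-\alpha/\beta}=q(\alpha,r),$$
because either $\beta=\alpha$ or $q(\beta,r)=q(\alpha,r)=r$. $\square$

Schemes (2) commute with translations and dilations of $X$, and they are unchanged when $F$ is multiplied on the left by an isomorphism. We may therefore normalize the problem so that $x^*=0$, $L=1$ and, on the open unit ball,
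$$F(x)=x+G(x),\quad G(0)=0,\quad G'(0)=0,\quad \|G'(x)-G'(y)\|\le\|x-y\|.\tag{11}$$
In particular, $\|G'(x)\|\le\|x\|$ and $\|F'(x)^{-1}\|\le1/(1-\|x\|)$. Lemmas 2–4 use this normalization.

The first of them is the only point of the construction at which the two classes differ.

**Lemma 2.** *Let $0<r_0<\bar\rho_{\mathcal C}$. There is $\sigma\in[r_0,1)$, depending only on $r_0$ and $\mathcal C$, with the following property. If $F\in\mathcal C$, $\|x_0\|\le r_0$ and $0\le s\le1$, then $F(x)=sF(x_0)$ has exactly one solution $x(s)$ with $\|x(s)\|\le\sigma$. Moreover,*
$$x(1)=x_0,\qquad x(0)=0,\qquad \|x(s)-x(s')\|\le\frac{2|s-s'|}{1-\sigma}.\tag{12}$$

**Proof.** On the closed ball of radius $\sigma$ we have $\|F(x)-F(y)\|\ge(1-\sigma)\|x-y\|$. Also $\|F(x_0)\|\le2$. So only existence has to be proved.

*Banach spaces.* Put $\sigma=r_0(1+\sqrt2)/2<1$ and $\eta=r_0\sqrt{s(1-s)}$. The maximum of $s+\sqrt{s(1-s)}$ is $(1+\sqrt2)/2$, so $sr_0+\eta\le\sigma$. The point $sx_0+y$ solves the equation exactly when $y$ is a fixed point of
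$$U(y)=sG(x_0)-G(sx_0+y).$$
We have
$$\|U(0)\|=s\left\|\int_0^1\bigl(G'(tx_0)-G'(tsx_0)\bigr)x_0\,dt\right\|\le\frac{\eta^2}2.$$
For $\|y\|\le\eta$ it follows that
$$\|U(y)\|\le\frac{\eta^2}2+sr_0\eta+\frac{\eta^2}2\le\sigma\eta,\qquad \|U'(y)\|\le\sigma.$$
The contraction principle gives the solution.

*Hilbert spaces.* We claim that
$$\langle F'(x)^{-1}F(x),x\rangle\ge\tfrac12\|x\|^2,\qquad \|x\|<1.\tag{13}$$
Let $x\ne0$, define $z$ by $F'(x)^*z=x$, and put $M=\|z\|>0$. The function $\psi(y)=\langle G(y),z\rangle$ has an $M$-Lipschitz gradient, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Its gradient at $x$ is $g=x-z$. Hence
$$\Delta:=M^2\|x\|^2-\|g\|^2\ge0.$$
The point $y=x/2-g/(2M)$ satisfies $\|y\|\le\|x\|$, and Taylor's inequality at $0$ and at $x$ gives
$$-\tfrac M2\|y\|^2\le\psi(y)\le\psi(x)+\langle g,y-x\rangle+\tfrac M2\|y-x\|^2.$$
Substituting $y$, we obtain
$$\psi(x)\ge\tfrac12\langle g,x\rangle-\frac{\Delta}{4M}.\tag{14}$$
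The left side of (13) equals $\langle F(x),z\rangle=\langle x,z\rangle+\psi(x)$. Expanding $\|g\|^2$ shows that
$$2\langle x,z\rangle=\|x\|^2+M^2(1-\|x\|^2)+\Delta.$$
Together with (14), this yields
$$4\langle F(x),z\rangle\ge3\|x\|^2+M^2(1-\|x\|^2)+\Delta\Bigl(1-\frac1M\Bigr).$$
If $M\ge1$, the last term is nonnegative. If $M<1$, it is at least $-\Delta/M\ge-\|x\|^2$. This proves (13).

The vector field $-F'(x)^{-1}F(x)$ is bounded and Lipschitz on every ball of radius less than $1$ centered at $0$. By (13), the norm does not increase along its trajectory $\xi(t)$ from $x_0$. The trajectory therefore exists for all $t\ge0$, and $F(\xi(t))=e^{-t}F(x_0)$. We may take $\sigma=r_0$, with $x(e^{-t})=\xi(t)$ and $x(0)=0$. $\square$

Inequality (14) is the known two-point inequality for functions with a Lipschitz gradient; see [16]. Inequality (13) is a starlikeness property. It is analogous to a theorem of Obradović for analytic functions [17] and related to Polyak's convexity principle for smaller balls [18].

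We now turn a polynomial into a block of frozen Newton steps. For $R\in\mathcal P(d,k)$ write
$$R(a)=\sum_{j=k}^dc_j(1-a)^j,\qquad \sum_{j=k}^dc_j=1.$$
Given a point $z$ and $s\in[0,1]$, define
$$v_0=z,\qquad v_{j+1}=v_j-F'(x_0)^{-1}\bigl(F(v_j)-sF(x_0)\bigr),\qquad A_R(z;s)=\sum_{j=k}^dc_jv_j.\tag{15}$$
Once $\phi_1=F'(x_0)^{-1}F(x_0)$ is known, this block consists of $d$ steps of a simple scheme.

**Lemma 3.** *Given $R\in\mathcal P(d,k)$, $0<\sigma<1$ and $\varepsilon>0$, there is $\delta>0$, depending only on these data, with the following property. Suppose that $\|x_0\|,\|\bar x\|\le\sigma$, $F(\bar x)=sF(x_0)$ and $\|z-\bar x\|\le\delta$. Then $v_0,\dots,v_d$ lie in the open unit ball, and*
$$\|A_R(z;s)-\bar x\|\le(\|R(C)\|+\varepsilon)\|z-\bar x\|,\qquad C=F'(x_0)^{-1}F'(\bar x).$$

**Proof.** Put $\kappa=3/(1-\sigma)$. As long as $\|v_j-\bar x\|<1-\sigma$,
$$v_{j+1}-\bar x=(I-C)(v_j-\bar x)+e_j,\qquad \|I-C\|\le\frac2{1-\sigma},\quad \|e_j\|\le\frac{\|v_j-\bar x\|^2}{2(1-\sigma)}.$$
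If $\kappa^d\delta<1-\sigma$, induction gives $\|v_j-\bar x\|\le\kappa^j\|z-\bar x\|$ for $j\le d$. Summing the propagated errors $e_j$, we get
$$\|v_j-\bar x-(I-C)^j(z-\bar x)\|\le d\kappa^{2d}\|z-\bar x\|^2.$$
It suffices to require in addition that $d\kappa^{2d}\delta\sum|c_j|\le\varepsilon$. $\square$

**Lemma 4.** *For each $0<\sigma<1$ there is a real polynomial $S$ with $S(0)=1$ such that*
$$\|S(F'(x_0)^{-1}F'(\bar x))\|\le\tfrac14$$
*for all $F$ as in (11) and all $\|x_0\|,\|\bar x\|\le\sigma$.*

**Proof.** We apply Schulz's iteration [19] along a segment. With $C$ and $\kappa$ as above, let
$$C_t=I+t(C-I)=F'(x_0)^{-1}\bigl[(1-t)F'(x_0)+tF'(\bar x)\bigr],\qquad 0\le t\le1.$$
The operator in brackets is within $\sigma$ of $I$, so $\|C_t^{-1}\|\le\kappa$. Fix an integer $l\ge5\kappa^2$ and define
$$P_0=1,\qquad P_j(a)=P_{j-1}(a)\Bigl[2-P_{j-1}(a)\Bigl(1+\frac jl(a-1)\Bigr)\Bigr],\quad 1\le j\le l.$$
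We show that $\|I-P_j(C)C_{j/l}\|\le1/4$. This is clear for $j=0$. If it holds for $j-1$, then $\|P_{j-1}(C)\|\le5\kappa/4$, and so
$$\|I-P_{j-1}(C)C_{j/l}\|\le\frac14+\frac{5\kappa^2}{4l}\le\frac12.$$
The square of the operator on the left is $I-P_j(C)C_{j/l}$, which completes the induction. Take $S(a)=1-aP_l(a)$. $\square$

The proposed method starts from $z_0=x_0$, computes $\phi_1$, and continues with
$$
\begin{aligned}
\text{Base part}&\to\ z_i=A_S(z_{i-1};\,1-i/n),&&i=1,\dots,n,\\
\text{Multi-step part}&\to\ z_{n+i}=A_R(z_{n+i-1};\,0),&&i=1,\dots,N.
\end{aligned}\tag{16}
$$
We set $\Phi(x_0)=z_{n+N}$. This is a simple scheme with $m_0+Nd$ steps, where $m_0=1+n\deg S$.

**Theorem 2.** *Let $0<r_0<r<1$ and $r_0<\bar\rho_{\mathcal C}$. Suppose that $R\in\mathcal P(d,k)$ and*
$$\frac r{r-r_0}\|R\|_r<\gamma<1.\tag{17}$$
*Then $S$ and $n$ can be chosen, independently of $N$ and $F$, so that the following holds. For $N\ge1$, $F\in\mathcal C$ and $L\|x_0-x^*\|\le r_0$, method (16) is well defined and*
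$$\|\Phi(x_0)-x^*\|\le\gamma^N\|x_0-x^*\|.\tag{18}$$
*Moreover, $\|\Phi(x_0)-x^*\|=O(\|x_0-x^*\|^{Nk+1})$. Thus the method has radius at least $r_0$ and order at least $Nk+1$.*

**Proof.** We use the normalization (11). Let $W=G'(x_0)$, so that $\|W\|\le r_0$ and $F'(x_0)^{-1}F'(0)=(I+W)^{-1}$. The function $R(1/(1+w))$ is holomorphic in the unit disc. Its $j$th Taylor coefficient is real and has modulus at most $\|R\|_r\,r^{-j}$. Hence
$$\|R((I+W)^{-1})\|\le\frac r{r-r_0}\|R\|_r<\gamma.$$

Take $\sigma$ from Lemma 2 and $S$ from Lemma 4. By Lemma 3 there is $\delta\in(0,r_0]$, independent of $F$, $x_0$ and $s$, such that
$$\|A_S(z;s)-x(s)\|\le\tfrac12\|z-x(s)\|\quad\text{if }\|z-x(s)\|\le\delta,\tag{19}$$
$$\|A_R(z;0)\|\le\gamma\|z\|\quad\text{if }\|z\|\le\delta.\tag{20}$$
Choose $n\ge4/((1-\sigma)\delta)$. By (12), consecutive points $x(1-i/n)$ are at most $\delta/2$ apart. Since $z_0=x(1)$, induction with (19) gives $\|z_i-x(1-i/n)\|\le\delta/2$ for $i\le n$. In particular $\|z_n\|\le\delta/2$, and (20) gives
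$$\|\Phi(x_0)\|\le\gamma^Nr_0.\tag{21}$$

The case $x_0=0$ of (18) is trivial. Otherwise write $\|x_0\|=\varepsilon r_0$ with $0<\varepsilon\le1$. The operator $F_\varepsilon(x)=F(\varepsilon x)/\varepsilon$ also satisfies (11), and
$$\Phi_F(x_0)=\varepsilon\,\Phi_{F_\varepsilon}(x_0/\varepsilon).\tag{22}$$
Applying (21) to $F_\varepsilon$ proves (18).

The derivative of $F_\varepsilon$ is $\varepsilon$-Lipschitz. Therefore
$$\|v-F_\varepsilon'(x_0/\varepsilon)^{-1}F_\varepsilon(v)\|\le\frac{2\varepsilon}{1-r_0}\|v\|,\qquad\|v\|<1.$$
The sum in (15) contains only indices $j\ge k$. So, for $F_\varepsilon$, each block of the multi-step part multiplies the norm by $O(\varepsilon^k)$. By (22), $\|\Phi_F(x_0)\|=O(\varepsilon^{Nk+1})$. $\square$

## 3. Optimality analysis

There are two obstructions, one for each term of the minimum in (4). Both come from quadratic systems defined on the whole space, so neither depends on the choice of $\Omega$. We first show that the polynomials of Lemma 1 are asymptotically optimal.

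**Lemma 5.** *If $R\in\mathcal P(m,k)$ and $0<r<1$, then $\|R\|_r\ge q(k/m,r)^m$.*

**Proof.** Write $b_c(\zeta)=(c-\zeta)/(1-c\zeta)$. Fix $0<\tau<1$ and set
$$D=b_{r\tau}-rb_\tau,\qquad a=\frac{b_{r\tau}}D,\qquad\text{so that}\qquad 1-a=-\frac{rb_\tau}D.$$
By Rouché's theorem, $D$ has exactly one zero in the closed unit disc, counted with multiplicity. This zero is $\zeta=0$. Since $R$ has degree at most $m$ and is divisible by $(1-a)^k$, the function
$$f(\zeta)=\frac{\zeta^mR(a(\zeta))}{b_\tau(\zeta)^k}$$
is holomorphic on the closed disc.

On the unit circle, $a=1/(1+w)$ with $w=-rb_\tau/b_{r\tau}$ and $|w|=r$. Hence $|f|\le\|R\|_r$ there. As $a(r\tau)=0$ and $R(0)=1$, the maximum principle gives
$$\|R\|_r\ge|f(r\tau)|=(r\tau)^m\left(\frac{1-r\tau^2}{\tau(1-r)}\right)^k.$$
Take the supremum over $\tau$ and use (6). $\square$

**Theorem 3.** *Let a frozen scheme have $m$ steps and order at least $k+1$, where $k\ge1$. Then $k\le m$, and its radius on either class is at most*
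$$m^{1/m}\rho(k/m)+\frac1m.\tag{23}$$
*Moreover, for $0<r<r_0<1$,*
$$E_{\mathcal C}(m,k,r_0)\ge(r_0-r)\,q(k/m,r)^m.\tag{24}$$

**Proof.** On $\mathbb R\times\mathbb C\times\mathbb R$, regarded as Euclidean $\mathbb R^4$, consider
$$F(s,u,t)=\bigl(s,\ (1+\omega s)u,\ (1+\ell(u))t\bigr).$$
Here $|\omega|=1$, and $\ell:\mathbb C\to\mathbb R$ is real linear with norm at most $1$. We have $F(0)=0$ and $F'(0)=I$. For $h_i=(s_i,u_i,t_i)$,
$$\|F''[h_1,h_2]\|\le|u_2|\sqrt{s_1^2+t_1^2}+|u_1|\sqrt{s_2^2+t_2^2}\le\|h_1\|\,\|h_2\|.$$
Thus $F\in\mathcal H$ with $L=1$.

Start at $x_0=(r,\eta,0)$, where $r,\eta>0$ and $r+\eta<1$, and put $a=1/(1+\omega r)$. For $y=(cr,\eta P,0)$ and $\phi=(br,\eta Q,0)$, direct calculation gives
$$
\begin{aligned}
F'(x_0)^{-1}F(y)&=\bigl(cr,\ \eta\,[aP+c(1-a)(P-1)],\ 0\bigr),\\
F'(x_0)^{-1}F'(y)\phi&=\bigl(br,\ \eta\,[(a+c(1-a))Q+b(1-a)(P-1)],\ 0\bigr).
\end{aligned}
$$
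Suppose that $P$ and $Q$ are polynomials in $a$ of degree less than $j$, with $P(0)=1$ and $Q(0)=0$. Then both expressions in square brackets have degree at most $j$ and vanish at $a=0$. By induction on $j$, we have $\phi_j=(\beta_jr,\eta Q_j(a),0)$ with $\deg Q_j\le j$ and $Q_j(0)=0$. Therefore
$$\Phi(x_0)=(c_*r,\ \eta R(a),\ 0),\qquad \deg R\le m,\quad R(0)=1.$$
The constant $c_*$ and the real polynomial $R$ depend only on the scheme.

Take $\omega=1$ and $\eta=r\to0$. The order assumption gives $R(1/(1+r))=O(r^k)$. Hence $R\in\mathcal P(m,k)$, and in particular $k\le m$. By Lemma 5, for each $r$ we can choose $\omega$ so that
$$\|\Phi(x_0)\|\ge|\eta R(a)|\ge\eta\,q(k/m,r)^m.\tag{25}$$
With $\eta=r_0-r$ we have $\|x_0\|\le r_0<1$, and (24) follows.

To prove (23), take $r=m^{1/m}\rho(k/m)$ and $\eta=1/m$. There is nothing to prove if $r+\eta\ge1$. Otherwise (7) gives $q(k/m,r)\ge m^{1/m}$, so $|\eta R(a)|\ge1$ by (25). The point $\Phi(x_0)$ does not depend on $\ell$, so we may choose $\ell$ with $\ell(\eta R(a))=-1$. Then $F'(\Phi(x_0))$ is singular and the second iteration is undefined, although $\|x_0\|\le r+\eta$. $\square$

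**Theorem 4.** *Every frozen scheme has radius at most $2\sqrt2-2$ on $\mathcal B$.*

**Proof.** Give $\mathbb R^2$ the norm $|s|+|u|$ and let
$$F(s,u)=\Bigl(s,\ u+\tfrac12s^2-su-\tfrac12u^2\Bigr).$$
Then $F(0)=0$, $F'(0)=I$ and
$$\|F''[h_1,h_2]\|=|s_1s_2-s_1u_2-s_2u_1-u_1u_2|\le\|h_1\|\,\|h_2\|.$$
So $F\in\mathcal B$ with $L=1$.

Let $r=2\sqrt2-2$, $x_0=(r,0)$ and $e=(-r,2)$. Since $r^2=4(1-r)$, for every real $t$ we have
$$F(x_0+te)=(1-t)\Bigl(r,\ 2(1-r)t+\tfrac12r^2(1-t)\Bigr)=(1-t)F(x_0).$$
Differentiating, $F'(y)e=-F(x_0)$ at every point $y$ of the line $\Lambda=x_0+\mathbb Re$. If $x,y\in\Lambda$ and $F'(x)$ is invertible, then $F'(x)^{-1}F(y)$ and $F'(x)^{-1}F'(y)e$ are multiples of $e$. By induction, all points generated by the scheme stay on $\Lambda$ for as long as they are defined. This line does not contain $x^*=0$, so the iteration cannot converge to $x^*$. $\square$

**Remark 2.** The last proof also applies when the coefficients are chosen adaptively and the derivative is renewed at every step. In that example one Newton step lands exactly on the other root $(0,2)$. By contrast, the restriction in Theorem 3 is the price of using one factorization. A second factorization after the base part of (16), followed by ordinary frozen steps, gives order $m-O(1)$ with any radius below $\bar\rho_{\mathcal C}$.

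We can now prove the main result.

**Proof of Theorem 1.** Theorems 3 and 4 and the continuity of $\rho$ give
$$\limsup\rho_{\mathcal C}(m,k_m)\le\min\{\rho(\alpha),\bar\rho_{\mathcal C}\}.$$
Taking $m$th roots in (24), and then letting $r$ increase to $r_0$, gives
$$\liminf E_{\mathcal C}(m,k_m,r_0)^{1/m}\ge q(\alpha,r_0).$$

For the opposite inequalities, let $0<r_0<\min\{\rho(\alpha),\bar\rho_{\mathcal C}\}$ and fix $q_1$ with $q(\alpha,r_0)<q_1<1$. By continuity there are $r\in(r_0,1)$ and $\alpha'$ with $q(\alpha',r)<q_1$, where $\alpha'\in(\alpha,1)$ if $\alpha<1$, and $\alpha'=1$ if $\alpha=1$.

By Lemma 1, for large $d$ and $k=\lfloor\alpha'd\rfloor$ there is $R\in\mathcal P(d,k)$ satisfying (17) with $\gamma=q_1^d$. Fix such a $d$, large enough that $k/d>\alpha$ when $\alpha<1$. Apply Theorem 2 with $N=\lfloor(m-m_0)/d\rfloor$, and add unused steps to reach exactly $m$. The resulting simple scheme has order at least $Nk+1$.

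For large $m$ we have $Nk\ge k_m$. If $\alpha<1$, this follows from $Nk/m\to k/d>\alpha$. If $\alpha=1$, then $k=d$ and $Nk\ge m-m_0-d$, so it follows from $m-k_m\to\infty$. Hence, for large $m$,
$$\rho_{\mathcal C}(m,k_m)\ge r_0,\qquad E_{\mathcal C}(m,k_m,r_0)\le q_1^{\,m-m_0-d}.$$
Since $r_0$ and $q_1$ were arbitrary in their ranges, (4) and (5) follow. Only simple schemes were used in the construction. $\square$

## 4. Optimal computational efficiency

As in [4,20], we measure efficiency by the order raised to the reciprocal of the cost. We take one evaluation of $F$ together with one solve as the unit of cost, and let $\mu$ be the cost of evaluating and factorizing the derivative. We neglect vector updates, of which (16) needs a bounded number per step. For a dense system in which linear algebra dominates, $\mu$ is about one third of the number of equations.

A simple scheme with $m$ steps and order $k+1$ has the index
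$$CEI=(k+1)^{1/(\mu+m)}.$$
Let $CEI_{\mathcal C}(\mu,r)$ be its supremum over simple schemes of radius at least $r$ on $\mathcal C$.

**Theorem 5.** *Fix $1/2\le r<\bar\rho_{\mathcal C}$, and define $\alpha_r\in(0,1]$ by $\rho(\alpha_r)=r$. As $\mu\to\infty$,*
$$\mu\ln CEI_{\mathcal C}(\mu,r)=\ln\mu-\ln\ln\mu-1+\ln\alpha_r+o(1).\tag{26}$$
*With no requirement on the radius, the same formula holds with $\alpha_r$ replaced by $1$.*

**Proof.** Let $0<\alpha'<\alpha_r<\alpha''$, and recall that $\rho$ is continuous and strictly decreasing. By Theorem 1, for all large $m$ there is a simple scheme with radius at least $r$ and order at least $\alpha'm$. By Theorem 3, for all large $m$ every scheme with radius at least $r$ has order at most $\alpha''m$. Bounded values of $m$ contribute only $O(1)$ to $\mu\ln CEI$.

For fixed $\beta>0$, differentiation shows that the maximum $y$ of $\mu\ln(\beta t)/(\mu+t)$ over $t>0$ satisfies $ye^y=\beta\mu/e$. Hence
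$$y=\ln\mu-\ln\ln\mu-1+\ln\beta+o(1).$$
The integer $t=\lfloor\mu/\ln\mu\rfloor$, which tends to infinity, attains this value up to $o(1)$. Apply this with $\beta=\alpha'$ and $\beta=\alpha''$, and let both tend to $\alpha_r$. This proves (26).

With no requirement on the radius, the largest order is $m+1$, and the same calculation applies. $\square$

For each fixed $r<\bar\rho_{\mathcal C}$, the ratio of the best logarithmic efficiency with radius at least $r$ to the best unrestricted one therefore tends to $1$ as $\mu\to\infty$. On $\mathcal B$ we have $\alpha_r>1/3$, so the loss $-\ln\alpha_r$ in (26) is less than $\ln3$.
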